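\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\tp}{\intercal}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\JJ}{\mathbb{J}}

\begin{document}
\begin{frontmatter}

\title{Two-level Time Domain Decomposition for Linear Parabolic Optimal Control:\\ from Stability of the Optimality System to Robust Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Liu and Wang proposed to solve the optimality system of a parabolic control problem by a non-overlapping Schwarz sweep in time, followed by a Galerkin correction from a discontinuous piecewise linear coarse space. They observed robust GMRES convergence and left the estimate of the condition number open. We prove such an estimate for the additive sweep with discontinuous Galerkin time stepping of any fixed degree. This includes backward Euler, but not their leapfrog scheme.

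If the continuous problem satisfies a pair of Lyapunov inequalities, then the condition number and the GMRES convergence factor in an energy norm are bounded independently of the horizon, the subdomain partition and the meshes. For time-independent coefficients, the inequalities follow from uniform well-posedness of the optimality system in \emph{any} pair of spatial Hilbert norms in which its coefficients are bounded. For stable dynamics, this well-posedness is also necessary, up to a squared logarithm.

The bounds are independent of the regularization parameter in two large classes. The first consists of time-independent operators with numerical range in a fixed sector, with an arbitrary control operator and full observation, or the reverse. The second consists of coercive nonsymmetric operators that are merely measurable in time, with collocated control and observation. When the norms do not vary in time, a multilevel version reduces the error on $N_t$ uniform time steps by a fixed factor. It uses $O(N_t)$ local problems with a bounded number of time steps, in $O(N_t^\delta)$ parallel stages, for any fixed $\delta>0$.
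\end{abstract}
\end{frontmatter}

%=============================================================
\section{Introduction}
%=============================================================
Optimal control of heat transfer and of viscous flows, as well as data assimilation, leads to a state equation that runs forward in time and is coupled to an adjoint equation that runs backward. A one-shot method solves for all time levels together, so its cost has to be spread over many processors. A solver for this purpose should not slow down when the meshes are refined, the horizon $T$ grows, more subdomains are used, or the regularization parameter $\gamma$ tends to zero. It should also tolerate local or boundary controls, convection, and coefficients that change in time.

Time domain decomposition for such systems goes back at least to \cite{LL,Hein}. Gander and Kwok \cite{GK} and Liu and Wang \cite{LW} proved that the Schwarz method with two time subdomains converges without overlap; see also \cite{GL}. Lu and Vanzan \cite{LV} proved weak scalability of the one-level method for subdomains of fixed length. To obtain scalability as the subdomains shrink, Liu and Wang added a Galerkin coarse correction with discontinuous piecewise linear functions, in the spirit of \cite{GHS}. Their GMRES iteration counts were nearly independent of the mesh, the number of subdomains and $\gamma$. They listed an estimate of the condition number as an open task.

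The closest two-level theory concerns the ParaOpt algorithm. Its parameter-uniform bounds \cite{GKS,BSM} assume a symmetric time-independent spatial matrix and fully distributed control, so that the system splits into scalar modes. An operator norm analysis in \cite{KST} relates the convergence factor of ParaOpt to the order of the time integrator. Other two-level and multilevel preconditioners in time are studied numerically in \cite{Cyr,VCJR}. Preconditioners based on diagonalization in time \cite{WZ,BSM2,MST} can be robust in $\gamma$, but they exploit a tensor product structure that time-dependent coefficients destroy. To our knowledge, no parameter-uniform theory is available for a two-level Schwarz method in time when the spatial, control and observation operators do not commute.

In this paper we show that the two-level algorithm of Liu and Wang inherits robustness from the continuous problem. We consider the additive non-overlapping sweep with exact subdomain solves, and discontinuous Galerkin (DG) time stepping in place of the leapfrog scheme of \cite{LW}. The results are as follows.
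\begin{enumerate}
\item Under two Lyapunov inequalities with a constant $\kappa$, the condition number in an energy norm is polynomial in $\kappa$. GMRES converges at a rate that depends only on $\kappa$ and on the degree of the time discretization (Theorem~\ref{thm:main}). The partition is arbitrary, and the coefficients need only be measurable in time.
\item For time-independent coefficients, the inequalities hold whenever the optimality system is well posed, uniformly in $T$, in spatial norms in which its coefficients are bounded. For stable dynamics the converse holds up to a squared logarithm, already for two subdomains (Theorems~\ref{thm:suff} and~\ref{thm:nec}). In operator preconditioning \cite{MW}, the norms must be known in order to build the preconditioner. Here the preconditioner never uses them.
\item The bounds are independent of $\gamma$ for rough, nonsymmetric, coercive operators with collocated control and observation (Theorem~\ref{thm:rough}). For time-independent operators with numerical range in a fixed sector and full observation, they are independent of $\gamma$ and of the control operator altogether (Theorem~\ref{thm:anyB}).
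\item On uniform time meshes, and with norms that do not vary in time, the coarse problem can be treated recursively without losing robustness (Theorem~\ref{thm:ml}).
\end{enumerate}

The proof does not show that the coarse problem approximates the fine one, which fails for rough coefficients or small $\gamma$. It shows that both problems dissipate the same indefinite quadratic form. The dissipation inequality is concave in the outgoing interface data, so it also holds for every convex combination of the fine and coarse subdomain solvers. This bounds the resolvent of the preconditioned operator on the negative real axis, which suffices for GMRES.

The quadratic form combines and generalizes two test functions used separately in \cite{LW}, one for uniqueness and one for one-level convergence. We also use the storage functions of Willems \cite{Wil} and the classical acceleration of iterations by conformal maps \cite{NV}. That stabilizability and detectability give $T$-independent estimates for the continuous system is known from turnpike theory \cite{GSS}.

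Section~\ref{sec:opt} describes the problem and its discretization, and Section~\ref{sec:int} reduces the algorithm to the interfaces. The convergence analysis is given in Section~\ref{sec:conv}, and its relation to well-posedness in Section~\ref{sec:wp}. Section~\ref{sec:ml} treats the multilevel algorithm. Section~\ref{sec:ex} contains the applications, and Section~\ref{sec:con} concludes.

%=============================================================
\section{The Optimal Control Problem and its Discretization}\label{sec:opt}
%=============================================================
We start from a problem that is already discrete in space, written in an $L^2$-orthonormal basis. The Euclidean product is $(\cdot,\cdot)$, and $|v|_N^2=(Nv,v)$ for a symmetric positive semidefinite matrix $N$. For pairs we put $|(y,p)|_N^2=|y|_N^2+|p|_N^2$. We minimize
\[
\frac12\int_0^T|Cy-y_d|^2\,dt+\frac\gamma2\int_0^T|u|^2\,dt
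\quad\text{subject to}\quad y'+Ay=f+Bu,\quad y(0)=y_0\in\IR^n .
\]
The matrices $A(t)$, $B(t)$, $C(t)$ are bounded and measurable. With $W=BB^\tp/\gamma$, $Q=C^\tp C$ and $g=-C^\tp y_d$, the optimal control is $u=-B^\tp p/\gamma$, where
\begin{equation}\label{opt}
y'+Ay+Wp=f,\quad y(0)=y_0,\qquad -p'+A^\tp p-Qy=g,\quad p(T)=0 .
\end{equation}
For a constant invertible matrix $G$ and $c>0$, the substitution
\begin{equation}\label{change}
y=G\hat y,\qquad p=c\,G^{-\tp}\hat p
\end{equation}
gives a system of the same form, with coefficients $G^{-1}AG$, $cG^{-1}WG^{-\tp}$ and $c^{-1}G^\tp QG$. The discretization and the preconditioner below commute with \eqref{change}, so we may use it freely in the analysis.

Let $0=T_0<\dots<T_K=T$ be any partition, with subdomains $I_j=(T_{j-1},T_j)$ of lengths $H_j$. Each $I_j$ carries an arbitrary fine time mesh. For a piecewise polynomial $\phi$ on this mesh, write $\phi^l=\phi(T_{j-1}^+)$ and $\phi^r=\phi(T_j^-)$. At an interior node $t$, write $[\phi]=\phi(t^+)-\phi(t^-)$. The upwind form of the time derivative is
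\[
d_j(\phi,\psi)=\int_{I_j}\phi'\psi\,dt+\sum_{\text{interior nodes}}[\phi]\,\psi(t^+)+\phi^l\psi^l ,
\]
with $\phi'$ taken step by step. It extends to vector functions through the Euclidean product and satisfies
\begin{equation}\label{sbp}
d_j(\phi,1)=\phi^r,\qquad d_j(1,\psi)=\psi^l,\qquad 2d_j(\phi,\phi)=(\phi^l)^2+(\phi^r)^2+\sum[\phi]^2 .
\end{equation}

We call a finite-dimensional space $\cS_j$ of piecewise polynomials \emph{$m$-admissible} if $I_j$ can be split at mesh nodes into intervals $J_k=(t_{k-1},t_k)$ such that $\cS_j$ contains the indicator function of every $J_k$, and
\begin{equation}\label{inverse}
\max\{\phi(t_{k-1}^+)^2,\phi(t_k^-)^2\}\le \frac{m}{|J_k|}\int_{J_k}\phi^2\,dt\qquad(\phi\in\cS_j).
\end{equation}
Expansion in orthogonal polynomials gives the following examples.
\begin{itemize}
\item The DG space of degree $q$ on any mesh has $m=(q+1)^2$. For $q=0$ it yields backward Euler with coefficients averaged over each step.
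\item The polynomials of degree $q$ on the whole of $I_j$ have $m=(q+1)^2$.
\item On a uniform mesh of $I_j$, the step functions whose values are affine in the step index have $m=4$. This is the range of the extension matrix in \cite[Section~5]{LW}.
\end{itemize}

Given \emph{inflow data} $x=(a,b)\in\IR^{2n}$, the subdomain problem is to find $U_j=(y,p)\in\cS_j^{2n}$ such that
\begin{equation}\label{local}
\begin{aligned}
d_j(y,v)+\int_{I_j}(Ay+Wp,v)\,dt&=(a,v^l)+\int_{I_j}(f,v)\,dt,\\
d_j(w,p)+\int_{I_j}(A^\tp p-Qy,w)\,dt&=(b,w^r)+\int_{I_j}(g,w)\,dt
\end{aligned}
\end{equation}
for all $v,w\in\cS_j^n$. Its \emph{outflow} is $(y^r,p^l)$. The discrete optimality system consists of \eqref{local} for all $j$, with the matching conditions $a=y_{j-1}^r$ and $b=p_{j+1}^l$. We set $a=y_0$ for $j=1$ and $b=0$ for $j=K$. For DG spaces this is the usual DG discretization of \eqref{opt} on $(0,T)$.

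%=============================================================
\section{An Interface Formulation of the Two-level Algorithm}\label{sec:int}
%=============================================================
Let $O$ map $U=(U_j)$ to the vector of its outflows $(a_j',b_j')$, $j=1,\dots,K$. Let $\Pi$ pass outflows to the neighbors,
\[
(\Pi o)_j=(a_{j-1}',b_{j+1}'),\qquad a_0'=b_{K+1}'=0,
\]
and put $\Gamma=\Pi O$. Let $D$ be the block diagonal operator on the left of \eqref{local}, and let $\Xi x$ be the functional $\sum_j(a_j,v_j^l)+(b_j,w_j^r)$. The matrix of the discrete system is then
\[
L=D-\Xi\Gamma .
\]

Choose coarse spaces $\cS_j^c\subset\cS_j$, and let $E$ be the inclusion of the coarse functions into the fine ones. Put $L_c=E^\tp LE$ and $D_c=E^\tp DE$. One step of the two-level algorithm of \cite{LW} for $LU=F$ reads
\[
U^{(1)}=U+D^{-1}(F-LU),\qquad U^{(2)}=U^{(1)}+EL_c^{-1}E^\tp(F-LU^{(1)}).
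\]
The first half solves all subdomain problems in parallel. The row normalization of $E^\tp$ used in \cite{LW} cancels in the second half. The error propagator and the preconditioned operator are
\[
\cE=(I-EL_c^{-1}E^\tp L)(I-D^{-1}L),\qquad \cP=I-\cE .
\]

The operators $\Psi=D^{-1}\Xi$ and $\Psi_c=ED_c^{-1}E^\tp\Xi$ solve \eqref{local} with $f=g=0$ in the fine and the coarse spaces. The corresponding inflow-to-outflow maps $M=O\Psi$ and $M_c=O\Psi_c$ are block diagonal. We write $M_\theta=(1-\theta)M_c+\theta M$.

\begin{theorem}\label{thm:int}
Suppose that $D$, $D_c$ and $I-\Pi M_\theta$, $0\le\theta\le1$, are invertible. Define
\[
S_\theta=(I-\Pi M_\theta)^{-1}\Pi(M-M_c),\qquad \Phi=\Psi-\Psi_c(I-S_0).
\]
Then $L$ and $L_c$ are invertible, and for $0\le\theta\le1$,
\begin{equation}\label{factor}
\cE=\Phi\Gamma,\qquad \Gamma\Phi=S_0,\qquad (I-\theta\cE)^{-1}=I+\theta\,\Phi\,(I+\theta S_\theta)\,\Gamma .
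\end{equation}
\end{theorem}
\begin{proof}
If $LU=0$, then $U=\Psi\Gamma U$ and $(I-\Pi M)\Gamma U=0$, so $U=0$. The same argument applies to $L_c$. Next,
\[
I-D^{-1}L=\Psi\Gamma,\qquad L\Psi=\Xi(I-\Pi M),\qquad E^\tp L\Psi_c=E^\tp\Xi(I-\Pi M_c).
\]
It follows that
\begin{equation}\label{cc}
EL_c^{-1}E^\tp L\Psi=\Psi_c(I-\Pi M_c)^{-1}(I-\Pi M)=\Psi_c(I-S_0),
\end{equation}
which gives $\cE=\Phi\Gamma$. Also $\Gamma\Phi=\Pi(M-M_c)+\Pi M_cS_0=S_0$. Finally, $I-\theta S_0=(I-\Pi M_c)^{-1}(I-\Pi M_\theta)$ has the inverse $I+\theta S_\theta$, and $(I-\theta\Phi\Gamma)^{-1}=I+\theta\Phi(I-\theta\Gamma\Phi)^{-1}\Gamma$.
\end{proof}

The matrix $S_0$ is the iteration matrix of ParaOpt \cite{GKS,BSM} with a Galerkin coarse propagator. This parallels the reading of parareal as a two-grid method \cite{GV}. The invertibility hypotheses are verified in the next section.

%=============================================================
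\section{Convergence Analysis with Many Subdomains}\label{sec:conv}
%=============================================================
Our hypothesis involves the coefficients of \eqref{opt}, but not the time discretization.

\begin{assumption}\label{ass}
After a substitution \eqref{change}, there are $\kappa\ge1$, symmetric positive definite matrices $N_1,\dots,N_K$, and constant symmetric matrices $X,Y$ with $\kappa^{-1}I\le X,Y\le\kappa I$, such that the following hold for almost every $t\in I_j$ and all $v,w\in\IR^n$, with $N=N_j$:
\begin{gather}
|(Av,w)|\le\kappa|v|_N|w|_N,\qquad W\le\kappa N,\qquad Q\le\kappa N,\label{A1}\\
|Xv|_N\le\kappa|v|_N,\qquad |Yv|_N\le\kappa|v|_N,\label{A2}\\
(Av,Xv)+\kappa|v|_Q^2\ge\kappa^{-1}|v|_N^2,\qquad (A^\tp v,Yv)+\kappa|v|_W^2\ge\kappa^{-1}|v|_N^2 .\label{A3}
\end{gather}
\end{assumption}

The Lyapunov inequalities \eqref{A3} are quantitative forms of detectability and stabilizability. The matrices $N_j$ need not be comparable with each other.

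Throughout this section Assumption~\ref{ass} holds, and all fine and coarse spaces are $m$-admissible. We write $\lesssim$ for an inequality up to a factor bounded by a fixed polynomial in $\kappa$ and $m$. Define
\[
\Lambda_j=\big(I+(H_jN_j)^{-1}\big)^{-1},\qquad
\|x\|_\Lambda^2=\sum_j|x_j|_{\Lambda_j}^2,\qquad \|x\|_*^2=\sum_j|x_j|_{\Lambda_j^{-1}}^2 .
\]
The \emph{energy norm} of a discrete function is
\begin{equation}\label{norm}
\|U\|^2=\|U\|_0^2+\|\Gamma U\|_\Lambda^2,\qquad \|U\|_0^2=\sum_j\int_{I_j}|U|_{N_j}^2\,dt .
\end{equation}

Put $\alpha=2\kappa^4$ and introduce the indefinite form
\[
\cV(y,p)=|y|_X^2-|p|_Y^2+2\alpha(y,p).
\]
Its decrease across a subdomain with inflow $x=(a,b)$ and outflow $o=(a',b')$ is
\[
\Delta(x,o)=\cV(a,b')-\cV(a',b).
\]
With $\Theta x=(Xa+\alpha b,\;Yb-\alpha a)$ and $\mathbb X=\operatorname{diag}(X,Y)$, expansion gives
\begin{equation}\label{expand}
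\Delta(x,x+e)=-2(\Theta x,e)-|e|_{\mathbb X}^2 .
\end{equation}
In particular, $\Delta$ is \emph{concave in the outflow}. Since $|v|_{\Lambda_j}^2=\min_{v=v_1+v_2}\big(|v_1|^2+H_j|v_2|_{N_j}^2\big)$, the bounds on $X$ and $Y$ imply
\begin{equation}\label{theta}
|\Theta x|_{\Lambda_j}\lesssim|x|_{\Lambda_j}.
\end{equation}

We first study one subdomain.

\begin{lemma}\label{lem:local}
In any $m$-admissible space, problem \eqref{local} is uniquely solvable. For $f=g=0$, its solution $U$ and its outflow $o$ satisfy
\begin{equation}\label{localest}
|x|_{\Lambda_j}^2\lesssim\Delta(x,o),\qquad
\int_{I_j}|U|_{N_j}^2\,dt+|o-x|_{\Lambda_j^{-1}}^2\lesssim|x|_{\Lambda_j}^2 .
\end{equation}
\end{lemma}
\begin{proof}
We drop the index $j$ and let $U=(y,p)$ be a solution with $f=g=0$.

(I) \emph{Dissipation.} Take $v=Xy+\alpha p$ and $w=Yp-\alpha y$ in \eqref{local}, and add the two equations. The terms $\alpha\,d(y,p)$ and $\alpha(Ay,p)$ cancel. By \eqref{sbp},
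\[
\Delta(x,o)=2\int_I\omega\,dt+|y^l-a|_X^2+|p^r-b|_Y^2+\sum\big(|[y]|_X^2+|[p]|_Y^2\big),
\]
where
\[
\omega=(Ay,Xy)+(A^\tp p,Yp)+\alpha|y|_Q^2+\alpha|p|_W^2+(Wp,Xy)-(Qy,Yp).
\]
By \eqref{A1} and \eqref{A2},
\[
|(Wp,Xy)|\le\kappa^{3/2}|p|_W|y|_N\le\frac{1}{2\kappa}|y|_N^2+\frac{\kappa^4}{2}|p|_W^2 ,
\]
and likewise for $(Qy,Yp)$. Hence \eqref{A3} gives $\omega\ge|U|_N^2/(2\kappa)$, and
\begin{equation}\label{diss}
\cD:=\int_I|U|_N^2\,dt+|y^l-a|^2+|p^r-b|^2+\sum|[U]|^2\le\kappa\,\Delta(x,o).
\end{equation}
If $x=0$, then $\Delta(x,o)\le0$ and so $U=0$. The system is square, which proves unique solvability.

(II) \emph{The second estimate.} Put $e=o-x$. Constant test functions give
\[
e=-\int_I(Ay+Wp,\;A^\tp p-Qy)\,dt ,
\]
so $|e|_{(HN)^{-1}}^2\lesssim\cD$ by \eqref{A1}. Using \eqref{diss}, \eqref{expand} and \eqref{theta}, we obtain
\[
\cD+|e|_{\Lambda^{-1}}^2\lesssim\cD+|e|^2\lesssim\Delta(x,x+e)+|e|_{\mathbb X}^2=-2(\Theta x,e)\lesssim|x|_\Lambda|e|_{\Lambda^{-1}} .
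\]
This yields the second estimate in \eqref{localest}.

(III) \emph{The first estimate.} Fix a unit eigenvector of $N$ with eigenvalue $\nu$. Let $\phi$, $a_0$ and $\chi$ be the components of $y$, $a$ and $-(Ay+Wp)$ along it. Let $J_k=(t_{k-1},t_k)$ be the intervals in \eqref{inverse}, and put $a_k=\phi(t_k^-)$ for $k\ge1$. Testing with the indicator function of $(t_0,t_k)$ gives $a_k-a_0=\int_{t_0}^{t_k}\chi\,dt$.

Let $\eta=\min\{H,1/\nu\}$. For each $k$ with $t_{k-1}<t_0+\eta$,
\[
a_0^2\le2a_{k-1}^2+2\eta\int_I\chi^2
\le4\big(\phi(t_{k-1}^+)-a_{k-1}\big)^2+\frac{4m}{|J_k|}\int_{J_k}\phi^2+2\eta\int_I\chi^2 .
\]
Multiply by $\nu\,|J_k\cap(t_0,t_0+\eta)|$, which is at most $\min\{1,\nu|J_k|\}$, and sum over $k$. This gives
\[
\min\{1,\nu H\}\,a_0^2\le4\sum_k\big(\phi(t_{k-1}^+)-a_{k-1}\big)^2+4m\nu\int_I\phi^2+\frac2\nu\int_I\chi^2 .
\]
Summing over an orthonormal eigenbasis and using \eqref{A1}, we get $|a|_\Lambda^2\lesssim\cD$. Testing the second equation of \eqref{local} with the indicator function of $(t_k,T_j)$ gives $p(t_k^+)-b=-\int_{t_k}^{T_j}(A^\tp p-Qy)\,dt$. The same argument, started from the right end, therefore gives $|b|_\Lambda^2\lesssim\cD$. Now \eqref{diss} completes the proof.
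\end{proof}

Next we couple the subdomains.

\begin{lemma}\label{lem:global}
For $0\le\theta\le1$, the matrix $I-\Pi M_\theta$ is invertible, and $\|S_\theta z\|_\Lambda\lesssim\|z\|_\Lambda$ for all $z$.
\end{lemma}
\begin{proof}
Suppose that $x=\Pi o$ with $o=M_\theta x+r$. Write $x_j=(a_j,b_j)$ and $o_j=(a_j',b_j')$. Then $(a_j',b_j)=(a_{j+1},b_{j+1}')$ for $j<K$, and $a_1=b_K=0$. The decreases of $\cV$ therefore telescope:
\begin{equation}\label{tele}
\sum_j\Delta(x_j,o_j)=\cV(0,b_1')-\cV(a_K',0)\le0 .
\end{equation}

Put $e=M_\theta x-x$. We apply Lemma~\ref{lem:local} to the fine and the coarse space. By concavity of $\Delta$ and convexity of norms,
\[
|x_j|_{\Lambda_j}^2\lesssim\Delta(x_j,x_j+e_j),\qquad |e_j|\le|e_j|_{\Lambda_j^{-1}}\lesssim|x_j|_{\Lambda_j}.
\]
By \eqref{expand},
\[
\Delta(x_j,x_j+e_j)=\Delta(x_j,o_j)+2(\Theta x_j,r_j)+2(\mathbb Xe_j,r_j)+|r_j|_{\mathbb X}^2 .
\]
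Sum over $j$, and use \eqref{tele}, \eqref{theta} and $|r_j|\le|r_j|_{\Lambda_j^{-1}}$. We find $\|x\|_\Lambda^2\lesssim\|x\|_\Lambda\|r\|_*+\|r\|_*^2$, and hence
\[
\|x\|_\Lambda\lesssim\|r\|_* .
\]
The case $r=0$ proves invertibility. For $r=(M-M_c)z$ we have $x=S_\theta z$, and Lemma~\ref{lem:local} gives $\|r\|_*\le\|Mz-z\|_*+\|M_cz-z\|_*\lesssim\|z\|_\Lambda$.
\end{proof}

A condition number bound alone does not control GMRES. The following form of Euler summation \cite{NV} supplies the missing step.

\begin{lemma}\label{lem:poly}
For every $c_0\ge1$ there are $c_1>0$, $\rho\in(0,1)$ and real polynomials $\pi_k$ of degree at most $k$, with $\pi_k(0)=1$, that have the following property. If an operator $\cE$ on a Hilbert space satisfies
\begin{equation}\label{res}
\|\cE\|\le c_0,\qquad\|(I-\theta\cE)^{-1}\|\le c_0\quad(0\le\theta\le1),
\end{equation}
then $\|\pi_k(I-\cE)\|\le c_1\rho^k$ for all $k$.
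\end{lemma}
\begin{proof}
Let $\mathcal O$ be the set of complex numbers at distance less than $1/(2c_0^2)$ from $[0,1]$. A Neumann series shows that $\|(I-w\cE)^{-1}\|\le2c_0$ for $w\in\mathcal O$. Let $\varphi$ map the unit disc conformally onto $\mathcal O$, with $\varphi(0)=0$ and $\varphi'(0)>0$. By symmetry its Taylor coefficients are real, and $\rho=\varphi^{-1}(1)\in(0,1)$. Expand
\[
(I-\varphi(z)\cE)^{-1}=\sum_{i\ge0}q_i(\cE)z^i\qquad(|z|<1).
\]
Each $q_i$ is a real polynomial of degree at most $i$ that depends only on $\varphi$. Cauchy's estimate gives $\|q_i(\cE)\|\le2c_0$. Put $\pi_k(\lambda)=1-\lambda\sum_{i<k}q_i(1-\lambda)\rho^i$. Evaluating the expansion at $z=\rho$, we get $\pi_k(I-\cE)=(I-\cE)\sum_{i\ge k}q_i(\cE)\rho^i$. The claim follows with $c_1=2c_0(1+c_0)/(1-\rho)$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $\cS_j^c\subset\cS_j$ be $m$-admissible. Then the two-level algorithm is well defined. In the energy norm \eqref{norm}, its error propagator satisfies \eqref{res} with $c_0$ bounded by a fixed polynomial in $\kappa$ and $m$. In particular,
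\[
\|\cP\|\,\|\cP^{-1}\|\le c_0(1+c_0).
\]
The residuals of GMRES for $\cP$ in the energy inner product satisfy
\[
\|r_k\|\le c_1\rho^k\|r_0\|,
\]
where $c_1$ and $\rho<1$ depend only on $\kappa$ and $m$.
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:local} and~\ref{lem:global} verify the hypotheses of Theorem~\ref{thm:int}. They also give
\begin{equation}\label{psibound}
\|\Psi x\|_0+\|\Psi_c(I-S_0)x\|_0\lesssim\|x\|_\Lambda .
\end{equation}
Since $\Gamma\Phi=S_0$, it follows that $\|\Phi x\|\lesssim\|x\|_\Lambda$. By definition, $\|\Gamma U\|_\Lambda\le\|U\|$. Hence \eqref{factor} and Lemma~\ref{lem:global} imply \eqref{res}. Taking $\theta=1$ bounds the condition number. GMRES minimizes $\|\pi(\cP)r_0\|$ over polynomials of degree at most $k$ with $\pi(0)=1$, so Lemma~\ref{lem:poly} gives the last statement.
\end{proof}

Suppose that GMRES is run in another inner product, or with right preconditioning. The same polynomials then give the same factor $\rho$. Only $c_1$ is multiplied by a norm equivalence constant, whose logarithm enters the iteration bound additively.

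Some acceleration is needed for robustness in $\gamma$. Take $n=1$, a fixed $A>0$, $W=Q=\gamma^{-1/2}$, two subdomains of length $H$, and a polynomial coarse space. In the limit of fine time steps, the nonzero eigenvalues of $\Pi M$ are $\pm iW/(A+\xi\coth\xi H)$, where $\xi^2=A^2+W^2$. As $\gamma\to0$ they tend to $\pm i$, while $M_c\to0$. Thus the spectral radius of the stand-alone iteration tends to one.

%=============================================================
\section{Robustness and Well-posedness with Time-independent Coefficients}\label{sec:wp}
%=============================================================
In this section $A$, $W$ and $Q$ are constant. Let $V$ and $Z$ be any symmetric positive definite matrices such that, for some $\beta\ge1$,
\begin{equation}\label{bounded}
|(Ay,p)|\le\beta|y|_V|p|_Z,\qquad Q\le\beta V,\qquad W\le\beta Z .
\end{equation}
The \emph{stability constant} $\sigma\in(0,\infty]$ is the smallest number such that
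\begin{equation}\label{wp}
\int_0^T\big(|y|_V^2+|p|_Z^2\big)dt\le\sigma^2\int_0^T\big(|y'+Ay+Wp|_{Z^{-1}}^2+|{-p'}+A^\tp p-Qy|_{V^{-1}}^2\big)dt
\end{equation}
for all $T>0$ and all $y,p\in H^1(0,T;\IR^n)$ with $y(0)=p(T)=0$.

Let $G$ be the positive definite square root of $V^{-1/2}(V^{1/2}ZV^{1/2})^{1/2}V^{-1/2}$. Then $G^2VG^2=Z$. Hence \eqref{change} with $c=1$ turns both $V$ and $Z$ into the single matrix
\[
N=GVG=G^{-1}ZG^{-1},
\]
and it leaves $\beta$ and $\sigma$ unchanged. We work in these variables and take $N_j=N$ in the energy norm. The extreme eigenvalues $\nu_{\min}$ and $\nu_{\max}$ of $N$ are the square roots of those of $VZ$. We will also use the \emph{reversal} $(y,p,t)\mapsto(p,-y,T-t)$, which exchanges $A$ with $A^\tp$ and $W$ with $Q$, and preserves $\sigma$.

\begin{theorem}\label{thm:suff}
Let the coefficients be constant and satisfy \eqref{bounded}, and let $\sigma<\infty$. Then Assumption~\ref{ass} holds for every partition, with $N_j=N$ and $\kappa=4\beta(1+\sigma^2)$. Consequently, the constants in Theorem~\ref{thm:main} depend only on $\beta$, $\sigma$ and $m$.
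\end{theorem}
\begin{proof}
Condition \eqref{A1} follows from \eqref{bounded}. We construct $X$ from the required supply of Willems \cite{Wil}. Put
\[
s(v,f)=\sigma^2|f|_{N^{-1}}^2+\sigma^2\beta|v|_Q^2-|v|_N^2 .
\]
Take $p=0$ in \eqref{wp} and use $|Qy|_{N^{-1}}^2\le\beta|y|_Q^2$. This shows that $\int_0^Ts(y,y'+Ay)\,dt\ge0$ whenever $y(0)=0$.

The infimum of this integral over all $y$ with $y(0)=0$ and $y(T)=v$ is therefore a nonnegative quadratic form in $v$. It does not increase with $T$, because a trajectory may first rest at zero. Its limit as $T\to\infty$ is $|v|_{X_0}^2$ for a symmetric matrix $X_0\ge0$. Concatenating trajectories gives
\[
|y(t)|_{X_0}^2\le|y(0)|_{X_0}^2+\int_0^ts(y,y'+Ay)
\]
for every smooth $y$. Differentiating at $t=0$, we get $2(X_0v,f-Av)\le s(v,f)$ for all $v$ and $f$. The choice $f=\sigma^{-2}NX_0v$ yields
\begin{equation}\label{ric}
|v|_N^2+\sigma^{-2}|X_0v|_N^2\le2(Av,X_0v)+\sigma^2\beta|v|_Q^2 .
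\end{equation}

The right side is at most $2\beta|v|_N|X_0v|_N+\sigma^2\beta^2|v|_N^2$, so $|X_0v|_N\le3\sigma^2\beta|v|_N$. In particular, the eigenvalues of $X_0$ are at most $3\sigma^2\beta$. Put $X=X_0+I/(4\beta)$. Then \eqref{ric} and \eqref{bounded} give
\[
(Av,Xv)+\tfrac12\sigma^2\beta|v|_Q^2\ge\tfrac14|v|_N^2 .
\]
Thus $X$ has all the required properties. The reversal provides $Y$.
\end{proof}

The hypothesis $\sigma<\infty$, with a uniform bound, is close to necessary. In the next theorem, $\log(\nu_{\max}/\nu_{\min})$ is only logarithmic in the mesh size and in $\gamma$ whenever the extreme eigenvalues of $V$ and $Z$ are bounded above and below by powers of them.

\begin{theorem}\label{thm:nec}
Let the coefficients be constant and satisfy \eqref{bounded}, and let all eigenvalues of $A$ have positive real part. Fix degrees $q_c\le q$. Consider two equal subdomains, DG of degree $q$ with a uniform step $\tau$, and coarse polynomials of degree $q_c$. Suppose that the algorithm is well defined and that $\|\cP\|\,\|\cP^{-1}\|\le c_2$ for all $T$ and $\tau$. Then
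\[
\sigma\le c_3\big(1+\log(\nu_{\max}/\nu_{\min})\big)^2 ,
\]
where $c_3$ is bounded by a fixed polynomial in $\beta$ and $c_2$.
\end{theorem}
\begin{proof}
In this proof, $\lesssim$ hides a fixed polynomial in $\beta$ and $c_2$. The homogeneous system is $U'+\cH U=0$, where we put
\[
\cH=\begin{pmatrix}A&W\\Q&-A^\tp\end{pmatrix},\qquad\JJ=\begin{pmatrix}0&I\\-I&0\end{pmatrix}.
\]
We have $\cH^\tp\JJ=-\JJ\cH$ and $|(\cH u,v)|\le2\beta|u|_N|v|_N$.

We use the following standard facts on the regulator problem with stable dynamics \cite[Chapter~3]{KS}. The matrix $\cH$ has no imaginary eigenvalues. There are symmetric matrices $P_\pm\ge0$ such that the solutions decaying as $t\to+\infty$ are those with $p=P_+y$, and the solutions decaying as $t\to-\infty$ are those with $y=-P_-p$. The solution on $(0,H)$ with $y(0)=a$ and $p(H)=0$ is bounded uniformly in $H$. As $H\to\infty$, it converges locally uniformly to the decaying solution with $y(0)=a$. The same holds after reversal.

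(I) \emph{An energy estimate on half-lines.} Since $\cP=I$ on $\ker\Gamma$, we have $\|\cP^{-1}\|\ge1$, and so $\|\cE\|\le1+c_2$. Let $x$ consist of an inflow $a$ for the state on the second subdomain, and of zeros elsewhere. Let $U$ equal $(a,0)$ on the last step of the first subdomain and vanish elsewhere. Then $\Gamma U=x$ and $\|U\|^2\le\tau|a|_N^2+|a|^2$. By \eqref{factor},
\[
\|\Psi x\|_0\le(1+c_2)\|U\|+\|\Psi_c(I-S_0)x\|_0 .
\]

Keep the coefficients fixed and let $\tau\to0$. The operators $\Psi$ and $M$ converge to those of the linear two-point boundary value problem. Now let $H=T/2\to\infty$. After rescaling to the unit interval, the coarse subdomain matrix is a fixed matrix plus $H$ times a fixed invertible matrix, because $\cH$ is invertible. Thus coarse solutions with bounded inflow are $O(1/H)$. It follows that $M_c\to0$, that $S_0$ stays bounded, and that the last term above is $O(H^{-1/2})$. Every solution that decays forward in time therefore satisfies
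\[
\int_0^\infty|U|_N^2\,dt\le(1+c_2)^2|y(0)|^2,\qquad
|U(t)|^2\le4\beta\int_t^\infty|U|_N^2\lesssim|y(0)|^2 .
\]
The analogous estimates, with $|p(0)|$ on the right, hold for solutions that decay backward. In particular $\|P_\pm\|\lesssim1$.

(II) \emph{The Green function.} The identity
\[
(I+P_-P_+)^{-1}=I-P_-P_+^{1/2}\big(I+P_+^{1/2}P_-P_+^{1/2}\big)^{-1}P_+^{1/2}
\]
shows that the two projections of the splitting $u=(a,P_+a)+(-P_-b,b)$ have norm $\lesssim1$. Call them $\Pi_+$ and $\Pi_-$. The Green function of $d/dt+\cH$ on $\IR$ is $\cG(t)=e^{-t\cH}\Pi_+$ for $t>0$ and $\cG(t)=-e^{-t\cH}\Pi_-$ for $t<0$. By (I),
\begin{equation}\label{sq}
\|\cG(t)\|\lesssim1,\qquad\int_\IR|\cG(t)u|_N^2\,dt\lesssim|u|^2 .
\end{equation}
The same bounds hold for $\cG(t)^\tp=-\JJ\cG(-t)\JJ^{-1}$.

We now argue as in the theory of square function estimates \cite{CDMY}. For $t>0$,
\[
t\,|(\cH\cG(t)u,v)|=\Big|\int_0^t\big(\cH\cG(s)u,\cG(t-s)^\tp v\big)\,ds\Big|\lesssim|u|\,|v| ,
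\]
so $\|\cH\cG(t)\|\lesssim1/t$. Applying \eqref{sq} to $u$ and to $\cH\cG(t)u$, we get
\[
|\cG(t)u|_N^2\le2\int_0^\infty|\cG(t+s)u|_N\,|\cG(s)\cH\cG(t)u|_N\,ds\lesssim|u|^2/t .
\]
The same holds for $t<0$, with $|t|$ in place of $t$, and for $\cG^\tp$. In particular $\|\cG(t)\|\lesssim(\nu_{\min}|t|)^{-1/2}$. Writing $\cG(t)=\cG(t/3)^3$, we obtain
\[
\|N^{1/2}\cG(t)N^{1/2}\|\lesssim\min\big\{\nu_{\max},\ |t|^{-1},\ \nu_{\min}^{-1/2}|t|^{-3/2}\big\}.
\]
The integral of the left side over $\IR$ is thus $\lesssim\lambda:=1+\log(\nu_{\max}/\nu_{\min})$.

(III) \emph{The finite interval.} Denote the norms in $L^2(0,T)$ by $\|\cdot\|_N$, $\|\cdot\|_Q$ and so on. First let $U=(y,0)$ with $y(0)=0$, and put $F=U'+\cH U=(y'+Ay,Qy)$. For a homogeneous solution $\tilde U$ we have $\frac{d}{dt}(\JJ U,\tilde U)=(\JJ F,\tilde U)$. Choose the solution that decays backward and has $\tilde p(T)=y(T)$. By (I), this gives $|y(T)|\lesssim\|F\|_{N^{-1}}$.

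Extend $U$ and $F$ by zero. Then $U=\cG*F-\cG(\cdot-T)U(T)$, so Young's inequality and \eqref{sq} give
\[
\|y\|_N\lesssim\lambda\big(\|y'+Ay\|_{N^{-1}}+\|y\|_Q\big).
\]
In the same way, $\|p\|_N\lesssim\lambda(\|{-p'}+A^\tp p\|_{N^{-1}}+\|p\|_W)$ if $p(T)=0$.

Finally let $U=(y,p)$ with $y(0)=p(T)=0$, and let $f,g$ be its two residuals in \eqref{wp}. Then
\begin{equation}\label{cross}
\|y\|_Q^2+\|p\|_W^2=\int_0^T\big((f,p)-(g,y)\big)\,dt .
\end{equation}
Combining the last three relations,
\[
\|U\|_N^2\lesssim\lambda^2\big(\|(f,g)\|_{N^{-1}}^2+\|(f,g)\|_{N^{-1}}\|U\|_N\big).
\]
Hence $\sigma\lesssim\lambda^2$.
\end{proof}

For stable time-independent problems, the two theorems characterize robustness in the energy norm up to logarithms. They also show that a bound for two subdomains implies a bound for all partitions, with at most a polynomial change of the constant and a polylogarithmic factor.

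%=============================================================
\section{A Multilevel Algorithm with Inexact Coarse Solves}\label{sec:ml}
%=============================================================
The coarse problem has $O(K)$ time levels and is itself large when $K$ is large. It is again a DG discretization of \eqref{opt}, so it can be treated recursively. The result is a time multigrid method with block Jacobi smoothing, as in \cite{GN,VCJR}, stabilized by polynomials as in \cite{AV}.

Fix a degree $q$ and a coarsening factor $\mu\ge2$. Let level $0$ have $N_t=\mu^{\bar\ell}$ equal steps. Level $\ell$ has $N_t/\mu^\ell$ steps and the DG matrix $L_\ell$ of degree $q$. We define approximate inverses $\mathcal B_\ell$ recursively, starting from $\mathcal B_{\bar\ell}=L_{\bar\ell}^{-1}$. On level $\ell<\bar\ell$, take the steps of level $\ell+1$ as subdomains, and replace $L_c^{-1}=L_{\ell+1}^{-1}$ by $\mathcal B_{\ell+1}$. Let $\tilde\cE_\ell$ be the resulting error propagator. Define $\mathcal B_\ell$ by $k$ steps of polynomial iteration,
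\[
I-\mathcal B_\ell L_\ell=\pi_k(I-\tilde\cE_\ell).
\]
Here $\pi_k$ is the polynomial of Lemma~\ref{lem:poly} for the constant $2c_0$, with $c_0$ from Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:ml}
Let Assumption~\ref{ass} hold with $N_j=N$ for all $j$, and let $\delta>0$. There are $\mu$ and $k$, depending only on $\kappa$, $q$ and $\delta$, such that
\[
\|(I-\mathcal B_0L_0)U\|_0\le\tfrac12\|U\|_0
\]
for all $U$ and any number of levels. One application of $\mathcal B_0$ solves $O(N_t)$ subdomain problems with at most $\mu$ time steps each. They are arranged in $O(N_t^\delta)$ stages of mutually independent problems.
\end{theorem}
\begin{proof}
Let $m=(q+1)^2$. We prove by downward induction that $\|I-\mathcal B_\ell L_\ell\|_0\le\varepsilon$, where $\varepsilon\le\frac12$ is fixed below. This is trivial for $\ell=\bar\ell$.

On level $\ell$, the inequalities $\Lambda_j\le H_jN$ and \eqref{inverse} give
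\[
\|U\|_0\le\|U\|\le(1+m\mu)^{1/2}\|U\|_0 .
\]
For coarse functions, $\mu$ can be replaced by $1$. We identify coarse functions with their images under $E$. By \eqref{cc},
\[
\tilde\cE_\ell-\cE_\ell=(I-\mathcal B_{\ell+1}L_{\ell+1})\,\Psi_c(I-S_0)\Gamma .
\]
The induction hypothesis and \eqref{psibound} give $\|\tilde\cE_\ell-\cE_\ell\|\lesssim\varepsilon$, with a constant independent of $\mu$. Fix $\varepsilon=\varepsilon(\kappa,q)$ so that this norm is at most $1/(2c_0)$. By a Neumann series, $\tilde\cE_\ell$ then satisfies \eqref{res} with the constant $2c_0$. Lemma~\ref{lem:poly} yields
\[
\|I-\mathcal B_\ell L_\ell\|_0\le(1+m\mu)^{1/2}c_1\rho^k .
\]
This is at most $\varepsilon$ for some $k\ge2$ with $k=O(\log\mu)$, which closes the induction.

Now choose $\mu$ so large that $k\le\min\{\mu/2,\mu^\delta\}$. Level $\ell<\bar\ell$ performs $k^{\ell+1}$ sweeps, each with $N_t/\mu^{\ell+1}$ independent problems. The last level is solved $k^{\bar\ell}$ times. Summing the two geometric series gives at most $2N_t$ problems and at most $3k^{\bar\ell}\le3N_t^\delta$ stages.
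\end{proof}

The subdomain problems retain the full spatial dimension. The theorem counts them, but does not estimate the cost of solving one of them.

%=============================================================
\section{Examples}\label{sec:ex}
%=============================================================
We now verify the hypothesis for two classes of problems. In both, the fine and coarse spaces are $m$-admissible, and all bounds are independent of $n$, $T$, the partition and the time steps.

\subsection{Rough Time-dependent Coefficients}

\begin{theorem}\label{thm:rough}
Suppose that there are $\beta\ge1$ and symmetric positive definite matrices $A_j$ such that, for almost every $t\in I_j$,
\[
(A(t)v,v)\ge|v|_{A_j}^2,\qquad|(A(t)v,w)|\le\beta|v|_{A_j}|w|_{A_j}.
\]
\begin{enumerate}
\item[(a)] If there are symmetric $R_j\ge0$ such that $BB^\tp$ and $C^\tp C$ lie between $R_j$ and $\beta R_j$ on $I_j$, then Theorem~\ref{thm:main} holds with $\kappa=\beta$, for every $\gamma>0$.
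\item[(b)] If only $BB^\tp\le\beta A_j$ and $C^\tp C\le\beta A_j$ on $I_j$, then it holds with $\kappa=\beta\max\{1,\gamma^{-1/2}\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Use \eqref{change} with $G=I$ and $c=\gamma^{1/2}$, so that $W=\gamma^{-1/2}BB^\tp$ and $Q=\gamma^{-1/2}C^\tp C$. Take $X=Y=I$. Then \eqref{A1}--\eqref{A3} hold with $N_j=A_j+\gamma^{-1/2}R_j$ in case (a), and with $N_j=A_j$ in case (b).
\end{proof}

The model problem of \cite{LW} is case (a) with $\kappa=1$. More generally, case (a) covers conforming discretizations of $-\operatorname{div}(a\nabla y)+b\cdot\nabla y$ with Dirichlet conditions on a bounded domain. Here $a(x,t)$ is bounded, measurable and uniformly elliptic, and $b(x,t)$ is bounded and divergence free. Control and observation act on any common subset. This subset may change arbitrarily from one time subdomain to the next, and so may the matrix $A_j$.

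Case (b) allows unrelated, moving control and observation regions, at the price of a dependence on $\gamma$. It includes the semismooth Newton systems for box-constrained controls, uniformly over all active sets.

\subsection{Arbitrary Control or Observation Operators}

\begin{theorem}\label{thm:anyB}
Let $A$, $B$, $C$ be constant. Let $A$ be invertible, with numerical range in the sector $|\arg z|\le\vartheta<\pi/2$. Suppose that $C=I$ and $B$ is arbitrary, or that $B=I$ and $C$ is arbitrary. Then Theorems~\ref{thm:main} and~\ref{thm:ml} hold for every $\gamma>0$, with $\kappa$ depending only on $\vartheta$.
\end{theorem}
\begin{proof}
Let $C=I$. Choose $V=I$ and $Z=AA^\tp+W$, so that \eqref{bounded} holds with $\beta=1$. The sector condition gives
\[
\|A^\tp(i\xi+A^\tp)^{-1}\|\le c_\vartheta:=1+1/\cos\vartheta\qquad(\xi\in\IR).
\]
Let $y(0)=p(T)=0$, and let $f,g$ be the residuals in \eqref{wp}. Since $-p'+A^\tp p=y+g$, Plancherel's theorem gives the maximal regularity estimate $\|A^\tp p\|_{L^2}\le c_\vartheta\|y+g\|_{L^2}$.

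Let $\mathsf u^2$ and $\mathsf f^2$ be the integrals on the left and on the right of \eqref{wp}. By \eqref{cross}, $\|y\|_{L^2}^2+\|p\|_W^2\le\mathsf f\,\mathsf u$. Therefore
\[
\mathsf u^2\le(1+2c_\vartheta^2)\,\mathsf f\,\mathsf u+2c_\vartheta^2\,\mathsf f^2 .
\]
Hence $\sigma\le2+2c_\vartheta^2$, and Theorem~\ref{thm:suff} applies. If $B=I$, use \eqref{change} with $G=I$ and $c=\gamma$ to obtain $W=I$. The reversal then reduces this case to the first one.
\end{proof}

For a symmetric positive definite $A$, the constants depend on $m$ alone, and in the multilevel case also on $\delta$. This covers diffusion with any contrast on any spatial mesh, and the Stokes operator on discretely divergence-free fields. No bound on $B$ is required, so the control may act on a subregion, through a Neumann or Dirichlet boundary condition, or at isolated points. The case $B=I$ covers state estimation with a distributed model error and arbitrary fixed sensors.

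%=============================================================
\section{Conclusions}\label{sec:con}
%=============================================================
We have proved condition number and GMRES bounds for the two-level non-overlapping additive Schwarz algorithm of Liu and Wang with DG time stepping. The bounds depend on the problem only through the constant in a pair of Lyapunov inequalities. For stable time-independent problems, this amounts to uniform well-posedness of the optimality system, which is necessary up to a squared logarithm. One operator-independent coarse space is therefore robust in $\gamma$ both for rough collocated problems and for arbitrary controls of fully observed sectorial systems.

The constants have not been optimized. In particular, the factor $\rho$ of Lemma~\ref{lem:poly} establishes uniformity, but is too pessimistic to predict iteration counts. The analysis does not cover the leapfrog scheme, or the multiplicative and overlapping variants of \cite{LW}. We do not claim robustness in $\gamma$ when control and observation are both local and unrelated. It also remains open whether the logarithms in Theorem~\ref{thm:nec} can be removed.

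\begin{thebibliography}{99}

\bibitem{AV} O. Axelsson, P. S. Vassilevski, Algebraic multilevel preconditioning methods I, Numer. Math. 56 (1989) 157--177.

\bibitem{BSM} A. Bouillon, G. Samaey, K. Meerbergen, Diagonalization-based preconditioners and generalized convergence bounds for ParaOpt, arXiv:2304.09235.

\bibitem{BSM2} A. Bouillon, G. Samaey, K. Meerbergen, On generalized preconditioners for time-parallel parabolic optimal control, SIAM J. Sci. Comput. 46 (2024); arXiv:2302.06406.

\bibitem{CDMY} M. Cowling, I. Doust, A. McIntosh, A. Yagi, Banach space operators with a bounded $H^\infty$ functional calculus, J. Austral. Math. Soc. Ser. A 60 (1996) 51--89.

\bibitem{Cyr} E. C. Cyr, A 2-level domain decomposition preconditioner for KKT systems with heat-equation constraints, arXiv:2305.04421.

\bibitem{GHS} M. J. Gander, L. Halpern, K. Santugini-Repiquet, Discontinuous coarse spaces for DD-methods with discontinuous iterates, in: Domain Decomposition Methods in Science and Engineering XXI, Springer, 2014.

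\bibitem{GK} M. J. Gander, F. Kwok, Schwarz methods for the time-parallel solution of parabolic control problems, in: Domain Decomposition Methods in Science and Engineering XXII, Springer, 2016, pp. 207--216.

\bibitem{GKS} M. J. Gander, F. Kwok, J. Salomon, ParaOpt: a parareal algorithm for optimality systems, SIAM J. Sci. Comput. 42 (2020) A2773--A2802.

\bibitem{GL} M. J. Gander, L.-D. Lu, Non-overlapping Schwarz methods in time for parabolic optimal control problems, arXiv:2408.12512.

\bibitem{GN} M. J. Gander, M. Neum\"uller, Analysis of a new space-time parallel multigrid algorithm for parabolic problems, SIAM J. Sci. Comput. 38 (2016) A2173--A2208.

\bibitem{GV} M. J. Gander, S. Vandewalle, Analysis of the parareal time-parallel time-integration method, SIAM J. Sci. Comput. 29 (2007) 556--578.

\bibitem{GSS} L. Gr\"une, M. Schaller, A. Schiela, Exponential sensitivity and turnpike analysis for linear quadratic optimal control of general evolution equations, J. Differential Equations 268 (2020) 7311--7341.

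\bibitem{Hein} M. Heinkenschloss, A time-domain decomposition iterative method for the solution of distributed linear quadratic optimal control problems, J. Comput. Appl. Math. 173 (2005) 169--198.

\bibitem{KS} H. Kwakernaak, R. Sivan, Linear Optimal Control Systems, Wiley, 1972.

\bibitem{KST} F. Kwok, J. Salomon, D. N. Tognon, Convergence of ParaOpt for general Runge--Kutta time discretizations, preprint.

\bibitem{LL} J. E. Lagnese, G. Leugering, Domain Decomposition Methods in Optimal Control of Partial Differential Equations, Birkh\"auser, 2004.

\bibitem{LW} J. Liu, Z. Wang, Efficient time domain decomposition algorithms for parabolic PDE-constrained optimization problems, Comput. Math. Appl. 75 (2018) 2115--2133; arXiv:1612.09210.

\bibitem{LV} L.-D. Lu, T. Vanzan, Weak scalability of time parallel Schwarz methods for parabolic optimal control problems, arXiv:2603.07768.

\bibitem{MST} K.-A. Mardal, J. Sogn, S. Takacs, A robust and time-parallel preconditioner for parabolic reconstruction problems using isogeometric analysis, arXiv:2407.17964.

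\bibitem{MW} K.-A. Mardal, R. Winther, Preconditioning discretizations of systems of partial differential equations, Numer. Linear Algebra Appl. 18 (2011) 1--40.

\bibitem{NV} W. Niethammer, R. S. Varga, The analysis of $k$-step iterative methods for linear systems from summability theory, Numer. Math. 41 (1983) 177--206.

\bibitem{VCJR} R. Vuchkov, E. C. Cyr, A. Javeed, D. Ridzal, A parallel-in-time multigrid preconditioner for optimal control, arXiv:2405.04808.

\bibitem{Wil} J. C. Willems, Dissipative dynamical systems, Parts I and II, Arch. Rational Mech. Anal. 45 (1972) 321--393.

\bibitem{WZ} S.-L. Wu, T. Zhou, Diagonalization-based parallel-in-time algorithms for parabolic PDE-constrained optimization problems, ESAIM Control Optim. Calc. Var. 26 (2020) 88.

\end{thebibliography}
\end{document}
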